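# Large-Sample Limits of Likelihood Free Posteriors from Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mixtures of Gaussian linear experts, fitted to simulations by maximum likelihood, serve as synthetic likelihoods for non-Gaussian and multimodal problems. We determine which posterior they deliver when the data size $n$ and the number of experts $K$ grow together. With $p$ parameters, the true posterior is recovered once $K\gg n^{p/4}$, without asymptotic normality or identifiability. Below this threshold, the fit spends its experts on the curvature of the model. For $n^{p/(2j+2)}\ll K\ll n^{p/(2j)}$, $j\ge2$, and under a rank condition, we prove a Bernstein–von Mises theorem with a different limit. The variance of each mode is a Bhattacharyya-type bound of order $j$. The probability of each mode is raised to the power $\binom{p+j}{p+1}$, up to bounded factors. Identifiable models thus retain valid root-$n$ inference, while minor modes are suppressed. Any number $N\gg K\log n$ of simulations suffices.**

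***Index Terms*—Likelihood Free Inference, Bayesian Synthetic Likelihood, Mixture of Experts, Bernstein–von Mises Theorem, Affine Curvature**

## I. Introduction

Bayesian Synthetic Likelihood (BSL) replaces the intractable density of a summary statistic by a normal density [18], [19]. Forbes, Nguyen and Nguyen [6] proposed a Mixture of Experts (MoE) in its place, fitted once to prior simulations with the Gaussian Locally Linear Mapping (GLLiM) estimator [5]. The same fit underlies the procedures of [7], [12], [16]. A stated aim of [6] is to relate the resulting posterior to the true one under assumptions that are easy to check.

The difficulty is that informative data place the simulations in a thin tube around a curved manifold. The likelihood criterion decides how many experts follow the curvature, how many describe the noise, and where they go. When the tube is too thin to resolve, the fitted density is inconsistent, and approximation theorems say nothing about the posterior.

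We identify the posterior on both sides of this transition. Theorem 1 gives exact recovery with many experts. The main results, Theorems 2 and 3, give the limit with fewer experts, where the variance increases in discrete steps and the mode probabilities are distorted. Theorem 4 shows that only boundedly many experts then contribute to the posterior, although $K\to\infty$. The locations, scales, orientations and weights of the experts are all derived from likelihood maximization.

## II. Synthetic likelihood via mixtures of experts

### A. Model and estimator

Let $\mathbb T\subset\mathbb R^p$ be a closed cube, with a continuous positive prior density $\pi$. Write the summary of a data set of size $n$ as

$$X=b(\theta)+\sigma\xi\in\mathbb R^d,\qquad \sigma=n^{-1/2}.$$

The true posterior is the law of $\theta$ given $X$. We always assume:

**(A1)** Given $\theta$, $\xi$ has a density $g_n(\xi|\theta)\le C_0(1+|\xi|)^{-d-3}$, which converges in $L^1$ to a density $g(\cdot|\theta)$.

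Let $\mathcal Q$ be the class of joint densities

$$q(\theta,x)=\sum_{k=1}^K\pi_k\,\mathcal N_p(\theta;c_k,\Gamma_k)\,\mathcal N_d(x;P_k(\theta),\Sigma_k),$$

where the $P_k$ are polynomials of degree at most $r$. GLLiM is the case $r=1$; for polynomial experts see [14]. All parameter entries are bounded by $n$, and $\Gamma_k,\Sigma_k\succeq n^{-2}I$. When $p\ge2$ we also require, for an arbitrary fixed $\rho\ge1$,

$$\lambda_{\max}(\Gamma_k)\le\min\{\rho\,\lambda_{\min}(\Gamma_k),\,1/\log n\}.\tag{1}$$

We draw $N$ independent pairs $(\theta_i,X_i)$ from the prior and the simulator. Let $\hat q\in\mathcal Q$ maximize their average log-likelihood up to $o_P(1)$. Throughout, $K\le n^{p/2}$ and $N\gg K\log n$, where $\gg$ means that the ratio diverges.

Write $\hat q_0$ for the $\theta$-marginal of $\hat q$. The two surrogate posteriors are

$$\text{GLLiM: }\ \propto\hat q(\cdot,X),\qquad\quad \text{GLLiM-BSL: }\ \propto\min\{\pi/\hat q_0,\ \bar r\}\,\hat q(\cdot,X).$$

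With $\bar r=\infty$, the second is the prior times the MoE likelihood, as in [6]. Theorem 1 allows any $\bar r\in[1,\infty]$. Elsewhere $\bar r\ge1$ is an arbitrary finite constant.

In all theorems, the observed $X$ is generated independently of the simulations, from a parameter $\theta$ that is uniform on $\mathbb T$.

### B. Existing theory

The theorems of [6] hold $n$ and $K$ fixed. They give convergence to the posterior of a Kullback–Leibler projection, and a rate in the well-specified case. Normal limits as $n\to\infty$ are known for Gaussian BSL [9] and for regression-adjusted approximate Bayesian computation with a small bandwidth [13].

For trained surrogates, [8] and [20] give sufficient conditions that require the surrogate's error to vanish quickly. Gaussian mixtures near manifolds are analysed in [1], again where the density estimator is consistent. In Theorems 2–4, the Kullback–Leibler error of $\hat q$ diverges. We know of no earlier limit theorem for the posterior in this regime.

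Two ideas in the proofs come from other fields. Lemma 3 is a noisy version of Oberlin's affine curvature condition [15], which Gressman established for analytic submanifolds [11]. We need its near-extremal cases and obtain them by Yomdin–Gromov parametrization [2], [17]. The exchange argument for Theorem 3 follows high-resolution quantization theory [10].

## III. Limits of the surrogate posterior

### A. Exact recovery

**Theorem 1** (Posterior recovery). *Let $b$ be $C^{r+1}$ near $\mathbb T$, and let $K\gg n^{p/(2r+2)}$. Then the total variation distance between either surrogate posterior and the true posterior tends to zero in probability.*

The limit $g$ is arbitrary, and the posterior may have several modes or lie along a ridge. For GLLiM the condition is $K\gg n^{p/4}$.

### B. A staircase of Bernstein–von Mises theorems

From now on $r=1$. Fix an integer $j\ge2$, put

$$m=\binom{p+j}{p}-1,\qquad a=\frac1p\sum_{1\le|\alpha|\le j}|\alpha|=\binom{p+j}{p+1},$$

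and suppose that

$$n^{p/(2j+2)}\ll K\ll n^{p/(2j)}.\tag{2}$$

**(A2)** The map $b$ is real-analytic near $\mathbb T$. At one point of $\mathbb T$, the $m$ vectors $\partial^\alpha b$, $1\le|\alpha|\le j$, are linearly independent.

**(A3)** $g(\cdot|\theta)=\mathcal N_d(\cdot\,;0,S(\theta))$, with $S$ continuous and positive definite.

The rank condition requires $d\ge m$ and is then generic. It implies that the fibre $\mathbb F(\theta)=\{\vartheta\in\mathbb T:b(\vartheta)=b(\theta)\}$ is finite for almost every $\theta$.

Let $B$ be the Jacobian of $b$. Let $A_j(\theta)$ minimize $ASA^\top$ over $p\times d$ matrices subject to

$$AB=I,\qquad A\,\partial^\alpha b=0\quad(2\le|\alpha|\le j),\tag{3}$$

and put $V_j=A_jSA_j^\top$. Thus $V_j/n$ is the least asymptotic variance of a linear estimator that is locally unbiased to order $j$, as in Bhattacharyya's bounds [4].

**Theorem 2** (Variance staircase). *Assume (A1)–(A3) and (2). For either surrogate posterior $\hat\Pi$, there are random probability weights $W_\vartheta$ such that, in probability,*

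$$\Big\|\hat\Pi(\cdot|X)-\sum_{\vartheta\in\mathbb F(\theta)}W_\vartheta\,\mathcal N_p\big(\vartheta+\sigma A_j(\vartheta)\xi,\ \sigma^2V_j(\vartheta)\big)\Big\|_{\rm TV}\to0.$$

*The true posterior satisfies the same statement with $A_1$, $V_1$ and weights*

$$W^*_\vartheta\propto\pi(\vartheta)\int\mathcal N_d\big(\xi;B(\vartheta)t,S(\vartheta)\big)\,dt.$$

Suppose that $b$ is injective. Since $A_j\xi$ is asymptotically $\mathcal N_p(0,V_j)$, equal-tailed credible intervals have asymptotically exact coverage. With enough summaries, an arbitrarily small power of $n$ simulations therefore gives calibrated root-$n$ inference.

The cost is efficiency. We have $V_1\preceq V_2\preceq\cdots$, and $V_j=V_1$ exactly when $B^\top S^{-1}\partial^\alpha b=0$ for $2\le|\alpha|\le j$. In particular, the exponent $p/4$ in Theorem 1 cannot be lowered.

### C. Mode probabilities

**Theorem 3** (Suppression of minor modes). *In the setting of Theorem 2, for each $\epsilon>0$ there is a constant $C$, not depending on the prior, such that*

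$$\liminf_{n\to\infty}\ \mathbb P\Big(C^{-1}(W^*_\vartheta)^a\le W_\vartheta\le C\,(W^*_\vartheta)^a\ \text{ for all }\vartheta\in\mathbb F(\theta)\Big)\ge1-\epsilon.$$

Varying the prior makes $W_\vartheta^*$ arbitrarily small, so the uniformity of $C$ identifies the exponent $a\ge3$. The reason is that a region of low prior density receives fewer experts. These are wider, which lowers the surrogate likelihood there.

### D. Non-Gaussian summaries

**Theorem 4** (Bounded complexity). *Assume (A1), (A2) and (2), with $b$ injective. For each $\epsilon>0$ there is $M$ such that the following holds with probability at least $1-\epsilon$, for large $n$. The GLLiM posterior, centred at $\theta$ and scaled by $\sqrt n$, is at least $1-\epsilon$ times a mixture of at most $M$ normal laws. Their means, covariances and precisions have norm at most $M$.*

The root-$n$ rate thus needs no central limit theorem, but general shapes cannot be learned. For example, if $\xi$ is uniformly bounded, the rescaled true posterior is supported in a ball of radius $O_P(1)$. The surrogate keeps non-vanishing mass outside that ball.

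## IV. Illustrations

### A. Exponential rate example

Take $n$ exponential observations with rate $\theta\in[1,2]$, summarized by their first $d$ sample moments. Then (A2) holds for $j\le d$. Assumptions (A1) and (A3) follow, for large $n$, from the weighted local limit theorem [3, Thm. 19.2]. That theorem applies because all moments are finite and the characteristic function decays polynomially, by van der Corput's lemma.

A linear estimator is an average of a polynomial $\sum_{i\le d}c_i\mathrm L_i(\theta\,\cdot)$, where the $\mathrm L_i$ are the orthonormal Laguerre polynomials. Its mean under $\theta'$ is $\sum_ic_iz^i$, with $z=1-\theta/\theta'$. Since $\theta'=\theta\sum_{i\ge0}z^i$, condition (3) forces $c_1=\dots=c_j=\theta$. Hence

$$V_j=j\,\theta^2.$$

In range (2), the limiting surrogate posterior has exactly $j$ times the true variance, even though the first summary is sufficient.

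### B. Two modes example

Now let the rate be $1+\theta^2$, with $\theta\in[-1,1]$ and $d\ge2$. The true odds between the modes $-\theta$ and $\theta$ tend to $\pi(-\theta)/\pi(\theta)$. For $n^{1/6}\ll K\ll n^{1/4}$, the surrogate odds are of the order of the cube of this ratio. For $K\gg n^{1/4}$ they are correct.

## V. Conclusion

GLLiM-BSL recovers non-Gaussian and multimodal posteriors when $K\gg n^{p/4}$. With fewer experts it can remain calibrated, but it generally loses efficiency and suppresses minor modes. Polynomial experts lower the threshold for exact recovery.

The results concern near-global maximizers of the joint likelihood. They do not cover local optima of the EM algorithm, conditional maximum likelihood, or the boundary cases $K\asymp n^{p/(2j)}$. We also leave open whether (1) and the cap $\bar r$ can be removed.

## VI. Appendix

Take $\mathbb T=[0,1]^p$. Put $D=p+d$, $h=K^{-1/p}$, $Z=(\theta,X)$ and $\Phi(\theta)=(\theta,b(\theta))$. Here $\mathbb P$ and $\mathbb E$ refer to $Z$ with $\theta\sim\pi$, the mixture being held fixed. This change of law does not affect convergence in probability. Condition (2) reads $h^{j+1}\ll\sigma\ll h^j$. Define

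$$\Lambda=K^{a-1}\sigma^{m-D},\qquad \ell_\tau(q)=\mathbb E\log\{\tau+q(Z)/\Lambda\}.$$

For Theorem 1, set $a=1$ and $m=p$, so that $\Lambda=\sigma^{-d}$.

### A. Reduction to the population problem

**Lemma 1.** *Fix a cube $A\subset\mathbb T$ and $\eta\in(0,1]$. For large $n$, some $q\in\mathcal Q$ with at most $\eta K$ components satisfies*

$$q(Z)\ge c\,\Lambda\,\eta^{a-1}|A|^{-a}e^{-|\xi|^2}\quad\text{on }\{\theta\in A\},$$

*where $c$ does not depend on $A$, $\eta$ or $\pi$.*

*Proof.* Cut $A$ into cubes of side $s$, with $s^p\asymp|A|/(\eta K)$ and centres $\theta_k$, and use equal weights. For Theorem 1, take $c_k=\theta_k$, $\Gamma_k=s^2I$, $\Sigma_k=\sigma^2I$, and the Taylor polynomial of $b$ as $P_k$. The claim follows from $s^{r+1}\ll\sigma$.

Under (2), take the joint normal law with mean $\Phi(\theta_k)$ and covariance

$$\sum_{1\le|\alpha|\le j}s^{2|\alpha|}\,\partial^\alpha\Phi(\theta_k)\,\partial^\alpha\Phi(\theta_k)^\top+\sigma^2\,{\rm diag}(0,I_d).$$

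It has $\Gamma_k=s^2I$. By a Schur complement and Hadamard's inequality, its determinant is at most

$$s^{2p}\sigma^{2d}\prod_{2\le|\alpha|\le j}\big(1+Cs^{2|\alpha|}/\sigma^2\big)\le Cs^{2pa}\sigma^{2(D-m)}.$$

On the $k$th cube, Taylor's formula and $s^{j+1}\ll\sigma$ bound the squared Mahalanobis distance of $Z$ by $C+2|\xi|^2$. □

**Lemma 2.** *Suppose that, for some $\beta>0$,*

$$\sup_n\sup_{q\in\mathcal Q}\mathbb E\{q(Z)/\Lambda\}^\beta<\infty.\tag{4}$$

*Then $\ell_\tau(\hat q)\ge\sup_{\mathcal Q}\ell_\tau-\varepsilon(\tau)-o_P(1)$ for each small $\tau$, where $\varepsilon(\tau)\to0$ as $\tau\to0$.*

*Proof.* The densities in $\mathcal Q$ are Lipschitz in their parameters, in supremum norm, with constant $n^C$. So $\mathcal Q$ has a $1/n$-net of size $e^{CK\log n}$. By (4), the variables $\log(\tau+q(Z)/\Lambda)$ are uniformly sub-exponential. Bernstein's inequality and $N\gg K\log n$ show that their sample means are uniformly within $o_P(1)$ of $\ell_\tau(q)$.

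Let $q^\circ$ maximize $\ell_\tau$ up to $1/n$, and put $\eta=\tau^{1/(2a)}$. Delete the $\lceil\eta K\rceil$ components with the smallest expected share of $q^\circ(Z)$, and call the remainder $q^-$. By Markov's inequality, $q^-(Z)\ge(1-\sqrt\eta)q^\circ(Z)$ with probability at least $1-2\sqrt\eta$. Cauchy–Schwarz and (4) then give

$$\ell_\tau(q^\circ)-\ell_\tau(q^-)\le C\eta^{1/4}\log(1/\tau).$$

Form $q^\dagger\in\mathcal Q$ from $(1-\eta)q^-$ by giving the remaining mass to the mixture of Lemma 1, with $A=\mathbb T$. Then

$$q^\dagger(Z)/\Lambda\ge(1-\eta)\{\tau+q^-(Z)/\Lambda\}\min\{1,c\tau^{-1/2}e^{-|\xi|^2}\}.$$

By (A1), $|\xi|^2$ is uniformly integrable. So the logarithm of the right side is uniformly integrable, with mean at least $\sup\ell_\tau-\varepsilon(\tau)-o(1)$. Its sample mean obeys the weak law of large numbers. Finally, the sample mean of $\log(\tau+\hat q/\Lambda)$ is at least that of $\log(q^\dagger/\Lambda)$, up to $o_P(1)$. □

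### B. Proof of Theorem 1

The density $p_n$ of $Z$ is at most $C\Lambda$, so (4) holds with $\beta=1$. Extend $b$ to $\mathbb R^p$ with bounded derivatives.

Approximate $\pi(\theta)g(\xi|\theta)$ in $L^1$ by a finite mixture of products $u_i(\theta)\phi_i(\xi)$, with $u_i$ supported in $\mathbb T$ and $\phi_i$ normal. Discretize each $u_i$ on a grid of mesh $s\asymp h$, using at most $K$ points in total. Convolve with $\mathcal N_p(0,R^2s^2I)$. This costs $C/R+o(1)$ in $L^1$.

In each resulting component, replacing $b$ by its Taylor polynomial costs $O((Rs)^{r+1}/\sigma)=o(1)$. A diagonal argument gives $q'\in\mathcal Q$ with $\|q'-p_n\|_1\to0$. Hence $\ell_\tau(q')-\ell_\tau(p_n)\to0$.

Lemma 2 and $\log x\le2(\sqrt x-1)$ now give

$$-\varepsilon(\tau)-o_P(1)\le\mathbb E\log\frac{\tau\Lambda+\hat q}{\tau\Lambda+p_n}\le2\int\sqrt{\hat qp_n}-2+2\,\mathbb E\sqrt{\frac{\tau}{\tau+\pi g_n}}.$$

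By (A1), the last term tends to zero with $\tau$, uniformly in $n$. Thus $\|\hat q-p_n\|_1\to0$ in probability. The GLLiM-BSL factor changes $\hat q$ by at most $\|\pi-\hat q_0\|_1$ in $L^1$. The expected total variation distance between posteriors is at most the $L^1$ distance between the joint densities. □

### C. Gaussian components near a curved manifold

Assume (A2) and (2) from now on. Multi-indices range over $1\le|\alpha|\le j$, ordered by degree. Choose matrices $F$ and $F'$ with orthonormal columns, those of $F$ lying in $\{0\}\times\mathbb R^d$, such that

$$\Delta=\det[(\partial^\alpha\Phi)_\alpha,F],\qquad\Delta'=\det[(\partial^\alpha b)_\alpha,F']$$

do not vanish identically. Put

$$\omega=\min\{1,|\Delta|,|\Delta'|\},\qquad d\tilde{\mathbb P}=\omega(\theta)\,d\mathbb P,\qquad\mathcal K_R=\{\omega(\theta)\ge1/R,\ |\xi|\le R\}.$$

A nonzero analytic function has an integrable negative power on $\mathbb T$. Hölder's inequality therefore gives $\mathbb P(\cdot)\le C\tilde{\mathbb P}(\cdot)^{\beta_0}$ for some $\beta_0>0$.

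We use the uniform Yomdin–Gromov theorem [17, Cor. 5.2]; see also [2]. Applied to graphs in the o-minimal structure $\mathbb R_{\rm an}$, it gives the following.

**(P)** *Let $\Psi$ be analytic near $\mathbb T$. There is $C$ such that, for every square matrix $G$, vector $z$ and $\delta\ge0$, the set*

$$\{\theta\in\mathbb T:\ \omega(\theta)\ge\delta,\ |G(\Psi(\theta)-z)|\le1\}$$

*is either null or the union of the images of at most $C$ maps $\chi\in C^{j+1}((0,1)^p)$. All derivatives of $\chi$ and of $G\Psi\circ\chi$, of orders $1$ to $j+1$, are bounded by $C$.*

The chain rule acts on derivatives by a block triangular matrix, whose diagonal blocks are the symmetric powers of $D\chi$. Hence

$$\det[(\partial^\alpha(\Phi\circ\chi))_\alpha,F]=\Delta(\chi)\,(\det D\chi)^a.\tag{5}$$

**Lemma 3.** *For every ellipsoid $E\subset\mathbb R^D$,*

$$\tilde{\mathbb P}(Z\in E)\le C(\sigma^{m-D}|E|)^{1/a}.$$

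*The constant depends on $\pi$ only through a factor $\sup\pi$. If the event is intersected with $\mathcal K_R^c$, it can be replaced by $\delta_R$, where $\delta_R\to0$ as $R\to\infty$. For ellipsoids $E\subset\mathbb R^d$, we have $\tilde{\mathbb P}(X\in E)\le C(\sigma^{m-d}|E|)^{1/a}$.*

*Proof.* Let $P$ project orthogonally onto $F^\perp\cong\mathbb R^m$. For an ellipsoid $E'\subset F^\perp$, apply (P) to $P\Phi$. By (5), each chart satisfies $|\Delta(\chi)||\det D\chi|^a\le C|E'|$. The area formula gives

$$\int_{\{P\Phi\in E'\}}|\Delta|^{1/a}\,d\theta\le C|E'|^{1/a}.\tag{6}$$

Write $(0,\xi)=\xi'+\xi''$, with $\xi'\perp F$ and $\xi''\in{\rm span}\,F$. By (A1), the noise density is bounded by a product of bounded integrable functions of $\xi'$ and $\xi''$. Let $\sigma^{D-m}v$ be the volume of the central section of $E$ parallel to $F$. Then $|PE|\,v\asymp\sigma^{m-D}|E|$.

For fixed $(\theta,\xi')$, the integral over $\xi''$ is at most $C\min(1,v)\le Cv^{1/a}$. It vanishes unless $P\Phi(\theta)\in PE-\sigma\xi'$. Since $\omega\le|\Delta|^{1/a}$, (6) proves the first claim.

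On $\mathcal K_R^c$, either $\omega$ is small, or $|\xi'|$ is large, or $|\xi''|$ is large. In these cases use, respectively, $\omega\le R^{1/a-1}|\Delta|^{1/a}$, the tail of the $\xi'$-integral, and $\min(\delta,v)\le\delta^{1-1/a}v^{1/a}$. The proof for $X$ uses $b$ and $F'$ in the same way. □

Write the components of $q$ as $\pi_k\mathcal N_k$, with $x$-marginals $\pi_k\mathcal N_k^x$. The set $\{\mathcal N_k>y\}$ is an ellipsoid of volume at most $1/y$. Therefore

$$\tilde{\mathbb P}\big(\pi_k\mathcal N_k(Z)>y\Lambda\big)+\tilde{\mathbb P}\big(\pi_k\mathcal N_k^x(X)>y\sigma^p\Lambda\big)\le\frac CK\Big(\frac{K\pi_k}{y}\Big)^{1/a}.\tag{7}$$

Let $\psi(y)=\min\{y,y^{1/(2a)}\}$, which is subadditive. Integrating (7) gives

$$\tilde{\mathbb E}\,\psi\big(\pi_k\mathcal N_k(Z)/\Lambda\big)+\tilde{\mathbb E}\,\psi\big(\pi_k\mathcal N^x_k(X)/(\sigma^p\Lambda)\big)\le C(K\pi_k)^{1/a}/K.\tag{8}$$

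By Hölder's inequality, the right side sums to at most $Cs^{1/a}$ over any components of total weight $s$. In particular, (4) holds.

Call a component *$M$-active* if $K\pi_k\le M$ and $\tilde{\mathbb E}\,\psi(\pi_k\mathcal N_k(Z)/\Lambda)\ge1/(MK)$. By (8), the sum $q^{\rm in}$ of the other components satisfies

$$\tilde{\mathbb E}\,\psi\big(q^{\rm in}(Z)/\Lambda\big)\le CM^{1/a-1}+1/M.\tag{9}$$

Define the frame

$$U(\theta)=\big[(h^{|\alpha|}\partial^\alpha\Phi(\theta)/\alpha!)_\alpha,\ \sigma F\big].$$

Where $\omega\gtrsim1$, we have $|\det U|\asymp1/(K\Lambda)$, $\|U\|\lesssim h$ and $\|U^{-1}\|\lesssim1/\sigma$.

**Lemma 4** (Rigidity). *Fix $M$. For large $n$, every $M$-active component has a centre $\theta_k\in\mathbb T$ with $\omega(\theta_k)\gtrsim1$ such that*

$$\mathcal N_k(z)=|\det U(\theta_k)|^{-1}\,\nu_k\big(U(\theta_k)^{-1}(z-\Phi(\theta_k))\big).\tag{10}$$

*Here $\nu_k$ is a normal density with bounded mean, covariance and precision. The constants depend on $M$, but not on $n$ or $k$.*

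*Proof.* *Volume.* By activity and the tail bound (7), there is $c>0$ such that $E=\{\mathcal N_k\ge cK\Lambda\}$ satisfies $\tilde{\mathbb P}(Z\in E)\gtrsim1/K$. Lemma 3 gives $K\Lambda|E|\gtrsim1$.

If $E$ has Mahalanobis radius $R_0$, then $K\Lambda|E|\asymp R_0^De^{-R_0^2/2}$. Hence $R_0\asymp1$. We may write $E=\{z:|G(z-\mu)|\le1\}$, with $G$ symmetric, $G^{-2}$ comparable to the covariance, and $\det G\asymp K\Lambda$. Lemma 3 also provides a constant $R$ with $\tilde{\mathbb P}(Z\in E,\mathcal K_R)\gtrsim1/K$.

*Noise directions.* Let $v'\le v$ be the supremum over $z$ of the volume of $\{\xi'':|\xi''|\le R,\ z+\sigma\xi''\in E\}$. The proof of Lemma 3 gives

$$1/K\lesssim|PE|^{1/a}v'\lesssim (v')^{1-1/a}/K.$$

So $v'\gtrsim1$. A convex subset of a fixed ball with volume $\gtrsim1$ contains a ball of radius $\gtrsim1$. Thus $\|\sigma GF\|\lesssim1$.

*A frame from a chart.* By Fubini's theorem, for some $|\xi|\le R$ the set

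$$\mathcal A=\{\theta:\ \omega(\theta)\ge1/R,\ \Phi(\theta)+\sigma(0,\xi)\in E\}$$

has volume $\gtrsim1/K$. By (P), it has a chart $\chi$ and a point $s$ with $|\det D\chi(s)|\gtrsim1/K$. Put $\theta_k=\chi(s)$ and $H=[(\partial^\alpha(\Phi\circ\chi))_\alpha,\sigma F]$.

Throughout the chart, $GH$ is bounded, and (5) gives $|\det GH|\asymp(K|\det D\chi|)^a$. So $|\det D\chi|\lesssim h^p$ everywhere, and $GH(s)$ has a bounded inverse. Consequently,

$$|G^{-1}l|\asymp|H(s)^\top l|\qquad(l\in\mathbb R^D).\tag{11}$$

*Width of the gate.* Let $\gamma^2=\lambda_{\max}(\Gamma_k)$. We claim that $\gamma\lesssim h$. For a unit vector $\lambda\in\mathbb R^p$, (1) gives $|G^{-1}(\lambda,0)|\asymp\gamma$. Hence $\mathcal A$ has diameter $O(\gamma)$, and the derivatives of $\lambda\cdot\chi$ of orders $1$ to $j+1$ are $O(\gamma)$.

By (11), one such derivative of order at most $j$ has size $\gtrsim\gamma$ at $s$. Taylor's formula on a small cube of fixed size shows that $\lambda\cdot\chi$ has oscillation $\gtrsim\gamma$. When $p=1$, the bound $|\chi'|\lesssim h$ now proves the claim.

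When $p\ge2$, choose $\lambda$ with $|D\chi(s)^\top\lambda|\lesssim h$. Since $|\Delta(\theta_k)|\gtrsim1$, there is a bounded $l\perp F$ with

$$l\cdot\{\Phi(\theta_k+u)-\Phi(\theta_k)\}=(\lambda\cdot u)^j+O(|u|^{j+1}).$$

Then $|H(s)^\top l|\lesssim h^j$. By (11), the left side is $O(h^j)$ whenever $\theta_k+u\in\mathcal A$. The oscillation bound yields $\gamma^j\lesssim h^j+\gamma^{j+1}$. Since $\gamma\to0$ by (1), the claim follows.

*Conclusion.* The map $(\chi-\theta_k)/h$ has bounded derivatives and Jacobian determinant of order one at $s$. By the chain rule, $H(s)=U(\theta_k)J$ with $J$ and $J^{-1}$ bounded. So $GU(\theta_k)$ and its inverse are bounded. The mean of $\nu_k$ is bounded because $\Phi(\theta_k)+\sigma(0,\xi)\in E$. □

Let $L(\theta)$ consist of the last $D-m$ rows of $\sigma U(\theta)^{-1}$. It does not depend on $n$, and its kernel is ${\rm span}(\partial^\alpha\Phi)$. Where $\omega>0$, it is continuous, and $t\mapsto L(\theta)(t,0)$ is injective because the $\partial^\alpha b$ are independent.

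For a sum $q$ of at most $K$ components of the form (10), with $K\pi_k\lesssim1$, put

$$u_k=\frac{\theta-\theta_k}{h},\qquad y(u)=(u^\alpha)_\alpha,\qquad e_t=L(\theta)(t,\xi),$$

$$f(\theta,e)=\sum_k\beta_k\,\nu_k(y(u_k),e),\qquad\beta_k=\frac{\pi_k}{\Lambda|\det U(\theta_k)|}\lesssim1.$$

Let $q^\theta$ retain only the components with $|\theta_k-\theta|\le\sqrt h$.

**Lemma 5** (Local form). *Both $q(Z)/\Lambda$ and $q^\theta(Z)/\Lambda$ equal $f(\theta,e_0)+o_P(1)$, and*

$$\int\big|q^\theta(\theta+\sigma t,X)/\Lambda-f(\theta,e_t)\big|\,dt=o_P(1).$$

*Moreover, every component satisfies*

$$\pi_k\mathcal N_k^x(X)/(\sigma^p\Lambda)\le C\exp\{-c|X-b(\theta_k)|^2/h^2\}.\tag{12}$$

*Proof.* The argument of $\nu_k$ in (10) is

$$\zeta_k(t)=U(\theta_k)^{-1}\{(\theta+\sigma t,X)-\Phi(\theta_k)\}.$$

It is affine in $t$, and its linear part has singular values of order one. Also $|\zeta_k(t)|\gtrsim|X-b(\theta_k)|/h$. Integrating over $t$ gives (12).

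Now work on $\mathcal K_R$. By Taylor's formula and $h^{j+1}\ll\sigma\ll h^j$,

$$\zeta_k(t)=(y(u_k),e_t)+o(1)(1+|t|),$$

uniformly for bounded $u_k$. So the $k$th term of each asserted error tends to zero, uniformly for bounded $u_k$.

Each term is also at most $Ce^{-c|u_k|^2}$. For $f$, and for values at $t=0$, this holds because the first $p$ coordinates of the argument equal $u_k$. For the integrated terms of $q^\theta$, it follows from (12), since $B(\theta)$ has full rank.

Taking expectations and changing variables to $u_k$ gives a factor $h^p=1/K$ for each of at most $K$ terms. Dominated convergence applies, and we then let $R\to\infty$. □

### D. Proof of Theorem 2

*Step 1: Active components.* By Lemma 2 and passage to almost surely convergent subsequences, we may treat $\hat q$ as deterministic, with

$$\limsup_n\{\sup\nolimits_{\mathcal Q}\ell_\tau-\ell_\tau(\hat q)\}\le\varepsilon(\tau)\tag{13}$$

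for all small rational $\tau$. Competitors of mass below one are allowed, since normalization increases $\ell_\tau$. By (4), an $o_P(1)$ change in $q(Z)/\Lambda$ changes $\ell_\tau$ by $o(1)$.

Lemma 1 gives $\sup\ell_\tau\ge-C$. Together with (4) and (13), this implies

$$\limsup_n\mathbb P(\hat q(Z)\le\tau\Lambda)\le C/\log(1/(2\tau)).\tag{14}$$

Let $q$ be the $M_n$-active part of $\hat q$. Here $M_n\to\infty$ so slowly that all limits proved for fixed $M$ remain valid. By (9), both (13) and (14) hold for $q$.

*Step 2: Weights.* Fix a partition of $\mathbb T$ into cubes $A$, with prior masses $p_A$. Let $q_A$ be the part of $q$ with centres in $A$, and let $s_A$ be its mass. By Lemma 5, $(q-q_A)(Z)/\Lambda=o_P(1)$ on $\{\theta\in A\}$.

Multiply $q_A$ by $c_A=2p_A/(p_A+s_A)\in[p_A,2]$. The total mass remains at most one. Apply (13) to this competitor and let $\tau\to0$, using (14). This gives $\limsup\sum_Ap_A\log c_A\le0$. Since $\sum_A s_A\le1$, we also have

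$$\sum_Ap_A\log c_A\ge\sum_A\Big(\sqrt{p_A}-\sqrt{(p_A+s_A)/2}\Big)^2.$$

Hence $s_A\to p_A$. It follows that $\hat q_0\to\pi$ weakly and that the inactive mass tends to zero. By (8), the inactive components contribute $o_P(\sigma^p\Lambda)$ to $\int\hat q(\theta',X)\,d\theta'$. Steps 1 and 2 do not use (A3).

*Step 3: Optimality forces a normal profile.* Let $\phi_\theta$ be the density of $e_0$ when $\xi\sim\mathcal N_d(0,S(\theta))$, and put $w(\theta)=\int f(\theta,e)\,de$. In probabilities and bounded expectations we may take $\xi$ exactly normal, by (A1) and (A3).

Define $q'$ by replacing each $\nu_k(y,e)$ with its $y$-marginal times $\phi_{\theta_k}(e)$. This preserves $\pi_k$, $c_k$ and $\Gamma_k$, and the bounds in Lemma 4 make $q'$ admissible for large $n$. Lemma 5, with the domination in its proof and the continuity of $\phi_\theta$, gives

$$q'(Z)/\Lambda=w(\theta)\phi_\theta(e_0)+o_P(1).$$

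Thus $w=O_P(1)$ by (4). Also $1/w=O_P(1)$, by (14) and $\mathbb E[f(\theta,e_0)|\theta]\le w\sup\phi_\theta$.

The difference $\ell_\tau(q)-\ell_\tau(q')$ is the mean of a uniformly integrable variable. Up to $o_P(1)$, that variable equals $\log x$, where

$$x=\frac{\tau+f}{\tau+w\phi_\theta}\le\frac f{w\phi_\theta}+\frac\tau{\tau+w\phi_\theta},$$

all evaluated at $e_0$. The truncation of $\log x$ to $[-R,R]$ is at most $2(\sqrt x+e^{-R/2}-1)$. Let $n\to\infty$ and then $R\to\infty$. By (13),

$$-\varepsilon(\tau)\le2\liminf_n\Big(\mathbb E\int\sqrt{\phi_\theta f/w}\,de-1\Big)+2\limsup_n\mathbb E\sqrt{\frac\tau{\tau+w\phi_\theta(e_0)}}.$$

The last term vanishes as $\tau\to0$. Therefore $\|f(\theta,\cdot)/w-\phi_\theta\|_1=o_P(1)$. In particular,

$$q(Z)/\Lambda=w(\theta)\phi_\theta(e_0)+o_P(1).\tag{15}$$

By Fubini's theorem and the injectivity of $t\mapsto L(\theta)(t,0)$,

$$\mathbb E\Big[\int|f/w-\phi_\theta|(e_t)\,dt\ \Big|\ \theta\Big]\le C(\theta)\,\|f/w-\phi_\theta\|_1.$$

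With Lemma 5, this gives

$$\int\big|q^\theta(\theta+\sigma t,X)/\Lambda-w(\theta)\phi_\theta(e_t)\big|\,dt=o_P(1).\tag{16}$$

Write $L_x\xi=L(\theta)(0,\xi)$. Then $e_t=L_x(\xi-Bt)$, and $\ker L_x={\rm span}\{\partial^\alpha b:2\le|\alpha|\le j\}$. By the Gauss–Markov theorem, $\phi_\theta(e_t)$ is proportional in $t$ to $\mathcal N_p(t;A_j\xi,V_j)$.

*Step 4: The other modes.* The map $b$ is Lipschitz, and locally bi-Lipschitz where $\omega>0$. So $b^{-1}(b(\mathcal Z))$ is null whenever $\mathcal Z$ is null. Almost every fibre therefore avoids $\partial\mathbb T\cup\{\omega=0\}$ and is finite. For such a fibre,

$$|b(\theta')-b(\theta)|\ge c(\theta)\,{\rm dist}(\theta',\mathbb F(\theta))\qquad(\theta'\in\mathbb T).\tag{17}$$

Let $\mathbb P_0$ be the law of $(\theta,\xi)$ with $\theta$ uniform and $\xi|\theta\sim\mathcal N_d(0,S(\theta))$. We claim that

$$\mathbb P_0(E_n)\to0\ \Longrightarrow\ \mathbb P_0\big((\vartheta,\xi)\in E_n\text{ for some }\vartheta\in\mathbb F(\theta)\big)\to0.\tag{18}$$

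Along any subsequence with summable probabilities, $\limsup E_n$ is null. By Fubini's theorem, almost surely no $(\vartheta,\xi)$ belongs to it. Since the fibre is finite, the event on the right occurs only finitely often. This proves (18).

Since $X=b(\vartheta)+\sigma\xi$ for every $\vartheta\in\mathbb F(\theta)$, (18) shows that (16) holds simultaneously at all points of the fibre. By (12) and (17), the active components farther than $\sqrt h$ from the fibre are negligible. So are the inactive ones, by Step 2. Normalization proves the GLLiM statement, with

$$W_\vartheta\propto w(\vartheta)\int\phi_\vartheta\big(L(\vartheta)(t,\xi)\big)\,dt.\tag{19}$$

*Step 5: GLLiM-BSL and the true posterior.* The active gates are much wider than $\sigma$, and the inactive mass vanishes. Hence $\|\hat q_0(\cdot+\sigma t)-\hat q_0\|_1\to0$ for each $t$.

On $\mathbb T$, the factor $\varrho=\min\{\pi/\hat q_0,\bar r\}$ is a bounded Lipschitz function of $(\pi,\hat q_0)$. So $\varrho(\theta+\sigma t)-\varrho(\theta)=o_P(1)$. Moreover, by Step 2,

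$$\int_{\mathbb T}\varrho^{-1}\le1+\int_{\mathbb T}\hat q_0/\pi\to2.\tag{20}$$

Its only limiting effect is therefore to multiply (19) by $\varrho(\vartheta)$.

For the true posterior, replacing $g_n$ by $g$ costs $o(1)$ in joint $L^1$ distance. Substitute $\theta'=\vartheta+\sigma t$ near each $\vartheta\in\mathbb F(\theta)$. Dominated convergence, justified by (17), gives the stated limit. □

### E. Proof of Theorem 3

Keep the preceding notation and fix $R$. Partition $\mathbb T$ into the maximal dyadic cubes of prior mass at most $p_0$. For small $p_0$, their masses lie in $[2^{-p-1}p_0,p_0]$, and $\pi$ varies by at most a factor two on each.

Consider only the cubes contained in $\{\omega\ge1/R\}$. For small $p_0$, they cover $\{\omega\ge2/R\}$. Below, $C$ and all implied constants may depend on $R$, but not on $\pi$ or $p_0$.

Let $q_A$ have $\kappa_AK$ components, and put

$$\lambda_A=p_A\kappa_A^{a-1}|A|^{-a},\qquad Y_A=q_A(Z)/(\lambda_A\Lambda).$$

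Given $\theta\in A$, the density of $\theta$ is at most $2/|A|$. The derivation of (8) gives

$$\mathbb E[\psi(Y_A)\mid\theta\in A]\le C\sum_{\theta_k\in A}(\pi_k/p_A)^{1/a}(\kappa_AK)^{1/a-1}\le C(s_A/p_A)^{1/a}\le C\tag{21}$$

for large $n$. By (14) and (21), $\kappa_A$ stays away from zero. Pass to a subsequence along which all the $\kappa_A$ converge.

Take two such cubes $A,A'$ and put $\eta=\lim(\kappa_A+\kappa_{A'})/4$. Replace $q_A$ and $q_{A'}$ by the mixtures of Lemma 1, keeping their masses. The result is admissible, and it loses only $o(1)$ in $\ell_\tau$ outside $A\cup A'$.

For $\delta\in(0,1/2)$, set $v_A=\mathbb E[\log(\delta+Y_A)\mid\theta\in A]$. Apply (13) with $\tau<\delta\lim\min(\lambda_A,\lambda_{A'})$, and let $\tau\to0$. We obtain

$$\liminf_n\sum_{J\in\{A,A'\}}p_J\big\{v_J+(a-1)\log(\kappa_J/\eta)+C\big\}\ge0.$$

Each $v_J$ is bounded above, by (21), and so is each $\log(\kappa_J/\eta)$. Since $p_A\asymp p_{A'}$, all four quantities are also bounded below, uniformly in $\delta$.

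This has two consequences. First, $\kappa_A\asymp\kappa_{A'}$. Hence

$$\lambda_A=(\kappa_A/p_A)^{a-1}(p_A/|A|)^a\asymp c_*\,\pi(\theta)^a\quad\text{on }A,$$

with one number $c_*$ common to all the cubes. Second, the lower bound on $v_A$ and (21) give

$$\limsup_n\mathbb P\big(Y_A\notin[\delta,1/\delta]\mid\theta\in A\big)\le C/\log(1/(2\delta))+C\delta^{1/(2a)}.$$

Choose $R$ large and then $\delta$ small. By (15), $\log\{w(\theta)/(c_*\pi(\theta)^a)\}$ is asymptotically tight under $\mathbb P_0$, with bounds that do not depend on the prior. The same is true of $\log\varrho$, by (20). Statement (18) does not involve the prior, so these bounds extend simultaneously to the whole fibre.

The integrals in (19) and in $W_\vartheta^*$ are positive finite functions that depend on neither $n$ nor $\pi$. The size of the fibre does not depend on them either, and it bounds $1/\sum_\vartheta(W_\vartheta^*)^a$ by $|\mathbb F(\theta)|^{a-1}$. Normalization cancels $c_*$ and proves the theorem. □

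### F. Proof of Theorem 4

Steps 1 and 2 above hold for every sufficiently slow sequence $M_n$. Hence the limit superior of the $M$-inactive mass tends to zero as $M\to\infty$.

Work on $\mathcal K_R$, intersected with the event that (17) holds with $c(\theta)=1/R$. This event has probability near one for large $R$. For fixed $M$ and $R'$, the proof of Lemma 5 gives three facts about the $M$-active components.

- Those with $|u_k|>R'$ contribute at most $Ce^{-cR'^2}$ in expectation, both to $\hat q(Z)/\Lambda$ and to $I=\int\hat q(\theta+\sigma t,X)\,dt/\Lambda$.
- The expected number with $|u_k|\le R'$ is at most $CR'^p$.
- Each of the latter is, as a function of $t$, a multiple of a normal density with bounded mean, covariance and precision.

By (9) and (14), we can choose $M$ and $R'$ so that, with probability near one, some such component has value at least $c\Lambda$ at $t=0$. Then $I\ge c'$ for a constant $c'>0$.

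Keep $c'$ fixed. Using (8), increase $M$ until the inactive components contribute less than $\epsilon c'/2$ to $I$, with probability near one. Then increase $R'$ until the distant active components do likewise. The remaining components carry at least $1-\epsilon$ of the posterior, and Markov's inequality bounds their number. □

## References

[1] C. Berenfeld, P. Rosa, and J. Rousseau, "Estimating a density near an unknown manifold: a Bayesian nonparametric approach," arXiv:2205.15717.

[2] N. Bhardwaj and L. van den Dries, "On the Pila–Wilkie theorem," arXiv:2010.14046.

[3] R. N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

[4] A. Bhattacharyya, "On some analogues of the amount of information and their use in statistical estimation," *Sankhyā*, vol. 8, 1946.

[5] A. Deleforge, F. Forbes, and R. Horaud, "High-dimensional regression with Gaussian mixtures and partially-latent response variables," *Statistics and Computing*, vol. 25, 2015.

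[6] F. Forbes, H. D. Nguyen, and T. Nguyen, "Bayesian likelihood free inference using mixtures of experts," 2024.

[7] F. Forbes, H. D. Nguyen, T. Nguyen, and J. Arbel, "Summary statistics and discrepancy measures for ABC via surrogate posteriors," *Statistics and Computing*, vol. 32, 2022.

[8] D. T. Frazier, R. Kelly, C. Drovandi, and D. J. Warne, "The statistical accuracy of neural posterior and likelihood estimation," arXiv:2411.12068.

[9] D. T. Frazier, D. J. Nott, C. Drovandi, and R. Kohn, "Bayesian inference using synthetic likelihood: asymptotics and adjustments," *Journal of the American Statistical Association*, 2022.

[10] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[11] P. T. Gressman, "On the Oberlin affine curvature condition," *Duke Mathematical Journal*, vol. 168, 2019.

[12] H. Häggström, P. L. C. Rodrigues, G. Oudoumanessah, F. Forbes, and U. Picchini, "Fast, accurate and lightweight sequential simulation-based inference using Gaussian locally linear mappings," *Transactions on Machine Learning Research*, 2024.

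[13] W. Li and P. Fearnhead, "Convergence of regression-adjusted approximate Bayesian computation," *Biometrika*, vol. 105, 2018.

[14] E. F. Mendes and W. Jiang, "On convergence rates of mixtures of polynomial experts," *Neural Computation*, vol. 24, 2012.

[15] D. M. Oberlin, "Convolution with measures on hypersurfaces," *Mathematical Proceedings of the Cambridge Philosophical Society*, vol. 129, 2000.

[16] U. Picchini, "Amortized ratio-estimation importance sampling and localized simulation-based calibration for intractable likelihoods," arXiv:2609.39712.

[17] J. Pila and A. J. Wilkie, "The rational points of a definable set," *Duke Mathematical Journal*, vol. 133, 2006.

[18] L. F. Price, C. C. Drovandi, A. Lee, and D. J. Nott, "Bayesian synthetic likelihood," *Journal of Computational and Graphical Statistics*, vol. 27, 2018.

[19] S. N. Wood, "Statistical inference for noisy nonlinear ecological dynamic systems," *Nature*, vol. 466, 2010.

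[20] P. S. Zhai, M. Pachman, P. D. Shipley, and J. Kim, "Two-way guidance: simultaneous learning of summary statistics for generative Bayes," arXiv:2610.12850.
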